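# Optimal trade-offs between rounds and gradients in decentralized general convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study decentralized empirical risk minimization over $n$ nodes, each holding $m$ smooth sample functions with a convex average. Xin, Das, Kar, and Khan proved an $O(1/K)$ rate for GT-SAGA on this problem. We give a gossip method with an $O(1/K^2)$ rate and prove a lower bound for all randomized algorithms, both for separate budgets of communication rounds and gradient evaluations. For $m\ge n$, the bounds match up to constants, and the optimal number of rounds is of order $m+(m^{3/4}n^{-1/4}+\chi)/\sqrt\epsilon$, where $\chi$ is the mixing time of the network. For $n>m$, they match up to a factor $\log(n/m)$ in the network and start-up terms. In that regime, local convexity lowers the total gradient complexity from $(nm)^{3/4}/\sqrt\epsilon$ to $m\sqrt{n/\epsilon}$, but this saving can cost polynomially more rounds. We determine the trade-off, and also cover convex samples and the cases in between.

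## I. Introduction

Large training sets are often spread over many machines that exchange information only with their neighbors. The cost of training then has two parts: the number of rounds for which the network runs, and the number of sample gradients that it evaluates. We ask how small both can be when the loss is convex but not strongly convex.

Our starting point is the main theorem of Xin, Das, Kar, and Khan [1]. Let $L$ be the smoothness constant, $R$ the initial distance to a minimizer, and $\lambda$ the second largest singular value of the weight matrix. After $K$ iterations, GT-SAGA has an optimality gap of order at most

$$\max\Big\{\frac{m^{1/2}}{(1-\lambda)^{3/4}},\frac1{(1-\lambda)^2},\frac{m^{2/3}}{n^{1/3}}\Big\}\frac{LR^2}{K}+\frac{\sum_i\|\nabla f_i(x^0)\|^2}{nLK}.\tag{1}$$

The formulation in [1] describes the samples as convex, but the theorem and its proof need convexity only of the local costs $f_i$. To cover both settings, we let the samples at each node form groups of size $g$ with convex averages. The hypothesis behind (1) is $g=m$, and convex samples correspond to $g=1$. Our contributions are as follows.

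(i) We give an accelerated method, **GT-APP**, whose round complexity for $g=m$ is never of larger order than that implied by (1). It scales as $\epsilon^{-1/2}$ instead of $\epsilon^{-1}$, and the effect of the initial gradients decays exponentially.

(ii) We show that, with $N=nm$ samples, $K$ rounds, and $\Gamma$ gradients in total, the minimax gap is of order
$$LR^2\Big(\frac{\chi^2}{K^2}+\frac{g^{3/2}}{K^{3/2}\Gamma^{1/2}}+\frac{\min\{Ng,N^{3/2}\}}{\Gamma^2}\Big).$$
When $g<\sqrt N$, the upper bound loses a factor $1+\log(1+N/g^2)$ in $\chi$ and in the smallest admissible $\Gamma$. The last two terms carry no logarithm.

(iii) We deduce from the middle term that the round and gradient complexities cannot, in general, be minimized by the same algorithm.

**Related Work:** Gradient tracking [2] was accelerated for batch gradients in [3]. For convex samples, accelerated decentralized variance reduction is developed in [4]–[7], mainly under strong convexity. The bounded-variance stochastic problem is treated in [8]. We claim no new exponent for $g=1$.

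For nonconvex samples, Katyusha X [9] needs $\widetilde O(N+N^{3/4}/\sqrt\epsilon)$ gradients on one machine. The closest decentralized result is PMGT-KatyushaX [10], which uses symmetric weights and needs convexity only of the global cost. After regularization, it takes $\widetilde O(m+m^{3/4}/\sqrt\epsilon)$ gradients per node and $\widetilde O(\chi(\sqrt m+m^{1/4}/\sqrt\epsilon))$ communications. For convex local costs, we reduce the leading terms by at least $n^{1/4}$ and, up to logarithms, $m^{1/4}$, respectively. For $n>m$, our gradient count is also below that of [9].

Finite-sum lower bounds are known for convex samples [11] and under mean-squared smoothness [12]. Hiding a weak signal in individually smooth samples is used for nonconvex problems in [13]. We are not aware of earlier bounds that capture the group size or the middle term above.

Our method uses accelerated proximal points [14], a randomly refreshed anchor with negative momentum [15], [16], variance-reduced proximal subproblems [17], and the recursive estimator of [18], [19]. The absorption of tracking errors by Bregman distances follows [3].

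**Notation:** Bold letters denote stacks $\mathbf x=(x_1,\dots,x_q)$ of vectors in $\mathbb R^p$, with the normalized norm $\|\mathbf x\|^2=\frac1q\sum_l\|x_l\|^2$. A vector is identified with the stack of its copies. We write $\bar x$ for the mean of $\mathbf x$ and $\mathbf x^\perp=\mathbf x-\bar x$, so that $\|\mathbf x\|^2=\|\bar x\|^2+\|\mathbf x^\perp\|^2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

Section II states the problem, and Section III gives the algorithm and the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. Problem Formulation

The $n$ nodes of a directed graph start from a common point $x^0$ and solve
$$\min_{x\in\mathbb R^p}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i:=\frac1m\sum_{j=1}^mf_{i,j}.$$
Fix a divisor $g$ of $m$. The samples at each node are partitioned into known groups of size $g$. There are $q=N/g$ groups, and $\varphi_l$ denotes the average of group $l$. We write $\nabla\varphi(\mathbf x)=(\nabla\varphi_l(x_l))_l$. For $g=m$, the groups are the nodes and $\varphi_i=f_i$.

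In one *round*, each node may query the value and gradient of one of its samples, and then sends messages to its out-neighbors. The lower bound allows arbitrary messages and shared randomness. Our algorithm uses a shared random seed and one gossip step on one vector per round. For outputs $\hat x_1,\dots,\hat x_n$, we measure
$$\mathrm{gap}:=\frac1n\sum_{i=1}^n\mathbb E[F(\hat x_i)-F^*].$$
By convexity, this also bounds the gap at the network average, which is the criterion in [1].

## III. GT-APP Algorithm and Main Results

GT-APP combines gradient tracking with an accelerated proximal point method. It keeps one copy of each variable per group. We state it for $L=1$; in general, all functions are first divided by $L$.

*Mixing.* The operator $M$ averages the copies within each node and then performs several gossip steps.

*Sampling.* The method runs in blocks. In a *full* block, all groups are active and $\zeta_l=1$. In a *partial* block, $s$ groups are active, and $\zeta_l$ equals $1/\rho$ for these and $0$ for the others, where $\rho=s/q$. If $s\le n$, we choose $s$ nodes uniformly and one uniform group at each. Otherwise $s$ is a multiple of $n$, and each node independently chooses $s/n$ of its groups uniformly. Given an anchor $\tilde{\mathbf x}$, the block works on the convex surrogates
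$$\hat\varphi_l(x)=\zeta_l\varphi_l(x)+(1-\zeta_l)\langle\nabla\varphi_l(\tilde x_l),x\rangle,\qquad\hat F=\frac1q\sum_l\hat\varphi_l .$$
Anchor gradients are stored, so inactive groups make no queries.

*Weights.* For a small absolute constant $\theta$ and a block length $H$, let
$$\alpha_t=\theta t,\quad A_t=\frac{\theta t(t+1)}2,\quad\gamma=\frac{A_H}{128},\quad\kappa_t=1+\frac tH+\frac{A_t}\gamma,$$
$$\omega_k=(k+15)^2,\quad\tau_k=\frac4{k+15},\quad\sigma=\frac\rho4,\quad\pi_k=\sigma+1-\frac{\omega_{k-1}}{\omega_k}.$$

**Algorithm 1** Block$(\mathbf c,\mathbf h,\zeta)$

Set $\mathbf w_0=\mathbf z_0=\mathbf y_0=\mathbf d_0=0$ and $\mathbf h_0=\mathbf h$. For $t=1,\dots,H$:

1. $\mathbf y_t=((t-1)\mathbf w_{t-1}+2\mathbf z_{t-1})/(t+1)$.
2. Each active group draws $b$ of its samples independently and uniformly. Let $\nabla_t$ stack the minibatch gradients, multiplied by $\zeta_l$.
3. $t\,\mathbf d_t=(t-1)\mathbf d_{t-1}+t\nabla_t(\mathbf c+\mathbf y_t)-(t-1)\nabla_t(\mathbf c+\mathbf y_{t-1})-\nabla_t(\mathbf c)$.
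4. $\mathbf h_t=M(\mathbf h_{t-1}+\mathbf d_t-\mathbf d_{t-1})$.
5. $\kappa_t\mathbf z_t=M(\kappa_{t-1}\mathbf z_{t-1}-\alpha_t\mathbf h_t)$.
6. $\mathbf w_t=M((t-1)\mathbf w_{t-1}+2\mathbf z_t)/(t+1)$.

Return $(\mathbf w_H,\mathbf z_H)$.

**Algorithm 2** GT-APP

Set $\mathbf c^1=\mathbf u^1=x^0$ and $\mathbf v^1=\nabla\varphi(x^0)$. Obtain $\mathbf h^1$ by mixing $\mathbf v^1$ for $K$ rounds. Run the full block $(\mathbf w,\mathbf z)=\mathrm{Block}(\mathbf c^1,\mathbf h^1,1)$, and set $\tilde{\mathbf x}^1=\mathbf x^1=M^H(\mathbf c^1+\mathbf w)$. For $k=2,\dots,J$:

1. $\mathbf c^k=M^H((1-\tau_k-\sigma)\mathbf x^{k-1}+\sigma\tilde{\mathbf x}^{k-1}+\tau_k\mathbf u^{k-1})$.
2. Make the block full with probability $\pi_k$, and partial otherwise. Draw $\zeta$ and form $\hat\varphi$ with anchor $\tilde{\mathbf x}^{k-1}$.
3. $\mathbf v^k=\nabla\hat\varphi(\mathbf c^k)$ and $\mathbf h^k=M^H(\mathbf h^{k-1}+\mathbf v^k-\mathbf v^{k-1})$.
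4. $(\mathbf w,\mathbf z)=\mathrm{Block}(\mathbf c^k,\mathbf h^k,\zeta)$.
5. $\mathbf x^k=M^H(\mathbf c^k+\mathbf w)$ and $\mathbf u^k=M^H(\mathbf u^{k-1}+\sqrt{\omega_k}\,\mathbf z/8)$.
6. $\tilde{\mathbf x}^k=\mathbf x^k$ if the block is full, and $\tilde{\mathbf x}^k=\tilde{\mathbf x}^{k-1}$ otherwise.

Each node outputs its copy of $\tilde{\mathbf x}^J$, which is common to its groups.

The results rest on two assumptions.

**Assumption 1.** *Each $f_{i,j}$ is $L$-smooth and each $\varphi_l$ is convex. The function $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.*

**Assumption 2.** *The weight matrix $W$ of the graph is doubly stochastic, and $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2\le\lambda<1$.*

Let $\chi=(1-\lambda)^{-1}$ for general weights and $\chi=(1-\lambda)^{-1/2}$ for symmetric weights. Then $r$ gossip steps preserve the mean and contract the disagreement by a factor $2e^{-r/(2\chi)}$. For this we use $W^r$ in the first case and the Chebyshev polynomial $T_r(W/\lambda)/T_r(1/\lambda)$ in the second (or $W$ itself if $\lambda=0$). Define
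$$\nu=1+\frac N{g^2},\qquad\Lambda=1+\log\nu,\qquad G^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla F(x^0)\|^2 .$$
We choose $M$ with $\|(M\mathbf x)^\perp\|\le\delta\|\mathbf x^\perp\|$ for $\delta=\theta/\nu$, which costs $O(\chi\Lambda)$ rounds. Given budgets $K$ and $\Gamma$, set
$$I=\min\Big\{\frac K{\chi\Lambda},\Big(\frac{\Gamma K^3}{g^3}\Big)^{1/4},\frac\Gamma{\min\{\sqrt{Ng},N^{3/4}\}}\Big\},\qquad\beta=\frac\Gamma I,$$
$$H=\lceil\min\{\beta^{1/3},N/\beta,g,I\}\rceil,\qquad b=\lceil g/H\rceil,\qquad J=\lceil I/H\rceil .$$
Finally, let $s=\lceil\min\{q,\beta H/g\}\rceil$, rounded up to a multiple of $n$ if it exceeds $n$. No parameter depends on $R$ or $G$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $N\Lambda\le\Gamma\le nK$ and $K\ge\chi\Lambda$. Draw the block types in advance, conditioned on at most $6(\rho J+\Lambda)$ blocks being full. Then GT-APP uses $O(K)$ rounds and $O(\Gamma)$ sample gradients in total, and*
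$$\mathrm{gap}\lesssim\Big(LR^2+e^{-K/(4\chi)}\frac{G^2}L\Big)\Big(\frac{\chi^2\Lambda^2}{K^2}+\frac{g^{3/2}}{K^{3/2}\Gamma^{1/2}}+\frac{\min\{Ng,N^{3/2}\}}{\Gamma^2}\Big).$$

**Theorem 2.** *Let $n\ge\max\{2,\chi\}$. In each of the two classes of weights, there is a network satisfying Assumption 2 with the following property. For every randomized algorithm with at most $K$ rounds and $\Gamma\le nK$ queries, some quadratic problem satisfying Assumption 1, in a sufficiently large dimension, has*
$$\mathrm{gap}\gtrsim LR^2\min\Big\{1,\ \frac{\chi^2}{K^2}+\frac{g^{3/2}}{K^{3/2}\Gamma^{1/2}}+\frac{\min\{Ng,N^{3/2}\}}{\Gamma^2}\Big\}.$$
*If $\Gamma>N/2$, the problem can be chosen with $G=0$. If $\Gamma\le N/2$, it can be chosen with $\mathrm{gap}\ge LR^2/4$.*

**Corollary 1.** *Let $g=m$ and $T=LR^2/\epsilon\ge1$, and use $\nu=\min\{1+n/m,m\}$. Then GT-APP reaches $\mathrm{gap}\le\epsilon$ in*
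$$O\Big(m+\Big(\frac{m^{3/4}}{n^{1/4}}+\chi\Lambda\Big)\sqrt T+\chi\log\Big(2+\frac G{LR}\Big)\Big)$$
*rounds. For $T$ above an absolute constant, every algorithm needs $\Omega(m+(m^{3/4}n^{-1/4}+\chi)\sqrt T)$ rounds on the network of Theorem 2.*

These results have the following consequences for $g=m$.

- **Comparison with (1).** We have $m^{3/4}n^{-1/4}\sqrt T\le m+\sqrt{m/n}\,T$, $\ \chi\Lambda\lesssim\chi^2+\sqrt m$, and $\chi\log(2+G/(LR))\lesssim\chi^2+G^2/(L\epsilon)$. Since GT-SAGA spends $m$ rounds filling its gradient table, Corollary 1 is never of larger order than the complexity implied by (1).

- **Large local data sets.** For $m\ge n$, we have $\Lambda\le2$, and the bounds match up to constants and the term in $G$. The rate is topology-independent once also $m\ge n^{1/3}\chi^{4/3}$. In (1), this requires $m\ge n^2(1-\lambda)^{-9/2}$.

- **Large networks.** Let $n>m$, $N\Lambda\lesssim\Gamma\le nK$, and $K\gtrsim\chi\Lambda\sqrt T+\chi\log(2+G/(LR))$. Up to constants, accuracy $\epsilon$ is attainable if and only if
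$$\Gamma\gtrsim m\sqrt{nT}\qquad\text{and}\qquad K^3\Gamma\gtrsim m^3T^2 .$$
For example, take $n=m^2$, a well-connected network, and small $\epsilon$. The fewest rounds, $m^{1/4}\sqrt T$, force $m^{9/4}\sqrt T$ gradients. The fewest gradients, $m^2\sqrt T$, force $m^{1/3}\sqrt T$ rounds.

## IV. Convergence Analysis

We first show that a block acts as a proximal step on $\hat F$. We then compare it with the exact proximal step on $F$, and finally bound the accumulated errors. Throughout, $L=1$, and $C$ denotes absolute constants that do not depend on $\theta$. We take $\theta\le1/4$ small enough for the finitely many absorptions below. Until Section IV-D, the block types are independent.

The analysis uses the following relations, which Lemma 6 verifies:
$$H^3\le16sb,\qquad H\le4\nu b,\qquad\rho^{-2}\le\nu,\qquad H^2\le s\rho\ \text{ if }\rho<1.\tag{2}$$
In every block, $0\le\zeta_l\le1/\rho$, $\frac1q\sum_l\zeta_l=1$, and $\mathbb E\zeta_l=1$. For any fixed stack $\mathbf x$,
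$$\|\mathbf x\|_\zeta^2:=\frac1q\sum_l\zeta_l\|x_l\|^2\le2\|\bar x\|^2+\frac2\rho\|\mathbf x^\perp\|^2,\qquad\mathbb E\Big\|\frac1q\sum_l(\zeta_l-1)x_l\Big\|^2\le\frac{\|\mathbf x\|^2}s.\tag{3}$$
The second inequality is the variance bound for sampling without replacement. For $s>n$, apply it at each node. For $s\le n$, apply it to the node means and add the variance within nodes.

### A. Descent Inequality for One Block

In this subsection, we condition on the anchor and on the inputs $\mathbf c,\mathbf h,\zeta$. Mixing preserves means, so $\bar h$ is the mean of $\nabla\hat\varphi(\mathbf c)$. Let $x_t=\bar c+\bar w_t$. Let $\ell_t$ be the average over $l$ of the tangent planes of $\hat\varphi_l$ at $c_l+y_{t,l}$, and set
$$D_t=\hat F-\ell_t,\qquad D=\frac1{A_H}\sum_t\alpha_tD_t,$$
where sums run over $t=1,\dots,H$. Convexity and smoothness of the $\varphi_l$ give, for all $a\in\mathbb R^p$,
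$$\rho\|\nabla\hat\varphi(a)-\nabla\hat\varphi(\mathbf c+\mathbf y_t)\|^2\le\|\nabla\varphi(a)-\nabla\varphi(\mathbf c+\mathbf y_t)\|_\zeta^2\le2D_t(a)\le\|a-\mathbf c-\mathbf y_t\|_\zeta^2.\tag{4}$$

The estimation error $\boldsymbol\varepsilon_t=\mathbf d_t-\nabla\hat\varphi(\mathbf c+\mathbf y_t)+\nabla\hat\varphi(\mathbf c)$ satisfies
$$t\boldsymbol\varepsilon_t=(t-1)\boldsymbol\varepsilon_{t-1}+\boldsymbol\xi_t.\tag{5}$$
Here $\boldsymbol\xi_t$ is the centered minibatch term of step 3. Given the past, its components are independent with mean zero. Define
$$Y=\frac1H\sum_t\mathbb E\|\bar z_t\|^2,\qquad P=Y+\sum_t\mathbb E\big[\|\bar z_t-\bar z_{t-1}\|^2+A_{t-1}D_t(x_{t-1})\big],$$
$$U=\sum_tA_t\mathbb ED_t(x_t),\qquad\Phi=H\sum_t\alpha_t^2\mathbb E\|\bar\varepsilon_t\|^2,\qquad\mathcal E=\frac{\|\mathbf c^\perp\|^2+\|\mathbf h^\perp\|^2}\rho,$$
$$X=\frac1\rho\sum_t\mathbb E\big[\|\mathbf z_t^\perp\|^2+t^2\|\mathbf w_t^\perp\|^2+t^2\|\mathbf y_t^\perp\|^2\big].$$

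**Lemma 1 (Block Descent).** *For every fixed $a\in\mathbb R^p$,*
$$A_H\mathbb E\Big[\hat F(x_H)+\frac{\|x_H-\bar c\|^2}{2\gamma}-\hat F(a)+D(a)\Big]\le\kappa_H\mathbb E\Big[\langle\bar z_H,a-\bar c\rangle-\frac{\|\bar z_H\|^2}2\Big]-\frac P4+U+\Phi .$$

*Proof:* Since $A_tx_t=A_{t-1}x_{t-1}+\alpha_t(\bar c+\bar z_t)$ and $\ell_t$ is affine,
$$A_t\hat F(x_t)-A_{t-1}\hat F(x_{t-1})=\alpha_t\ell_t(\bar c+\bar z_t)+A_tD_t(x_t)-A_{t-1}D_t(x_{t-1}).$$
Step 4 gives $\bar h_t=\bar h+\bar d_t$, so the slope of $\ell_t$ is $\bar h_t-\bar\varepsilon_t$. Thus
$$\ell_t(\bar c+\bar z_t)=\hat F(a)-D_t(a)+\langle\bar h_t-\bar\varepsilon_t,\bar c-a+\bar z_t\rangle.$$
From $\alpha_t\bar h_t=\kappa_{t-1}\bar z_{t-1}-\kappa_t\bar z_t$, we obtain $\sum_t\alpha_t\bar h_t=-\kappa_H\bar z_H$ and
$$\sum_t\alpha_t\langle\bar h_t,\bar z_t\rangle=-\frac{\kappa_H}2\|\bar z_H\|^2-\sum_t\frac{\kappa_{t-1}}2\|\bar z_t-\bar z_{t-1}\|^2-\sum_t\Big(\frac1{2H}+\frac{\alpha_t}{2\gamma}\Big)\|\bar z_t\|^2.$$
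Jensen's inequality gives $\sum_t\alpha_t\|\bar z_t\|^2\ge A_H\|x_H-\bar c\|^2$. Moreover, $\mathbb E\bar\varepsilon_t=0$ and
$$-\alpha_t\langle\bar\varepsilon_t,\bar z_t\rangle\le\frac{\|\bar z_t\|^2}{4H}+H\alpha_t^2\|\bar\varepsilon_t\|^2.$$
Sum the first identity over $t$, substitute these relations, and use $\kappa_{t-1}\ge1$. □

The next lemma shows that $P$ pays for the errors created inside the block.

**Lemma 2.** *We have $U+\Phi+X\le C\theta(P+H^3\mathcal E)$.*

*Proof:* Since $\bar w_t-\bar y_t=\frac2{t+1}(\bar z_t-\bar z_{t-1})$, (3) and (4) give
$$U\le2\theta(P+X+H^3\mathcal E).\tag{6}$$

Next, $\|\bar w_t\|\le\frac2t\sum_{r\le t}\|\bar z_r\|$, so Hardy's inequality yields $\sum_t\mathbb E\|\bar w_t\|^2\le16HY$. For $t\ge2$,
$$\bar y_t-\bar y_{t-1}=\tfrac2{t+1}(\bar z_{t-1}-\bar w_{t-1})+\tfrac2t(\bar z_{t-1}-\bar z_{t-2}).$$
Smoothness of the samples, $\zeta_l^2\le\zeta_l/\rho$, and (3) therefore imply
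$$\Xi:=\sum_t\mathbb E\|\boldsymbol\xi_t\|^2\le\frac2{\rho b}\sum_t\mathbb E\big[(t-1)^2\|\mathbf y_t-\mathbf y_{t-1}\|_\zeta^2+\|\mathbf y_t\|_\zeta^2\big]\le\frac{C(HY+X)}{\rho b}.$$
By (5) and independence across groups, $t^2\mathbb E\|\boldsymbol\varepsilon_t\|^2\le\Xi$ and $t^2\mathbb E\|\bar\varepsilon_t\|^2\le\Xi/q$. Using $H^3\le16sb$, we get
$$\Phi\le\theta^2H^2\Xi/q\le C\theta^2(Y+X).\tag{7}$$

To bound $X$, note that $\mathbf d_1=0$ and, for $t\ge2$,
$$t(\mathbf d_t-\mathbf d_{t-1})=t\big(\nabla\hat\varphi(\mathbf c+\mathbf y_t)-\nabla\hat\varphi(\mathbf c+\mathbf y_{t-1})\big)+\boldsymbol\xi_t-\boldsymbol\varepsilon_{t-1}.$$
By (4), the squared norm of the gradient difference is at most $\frac4\rho(D_t(x_{t-1})+D_{t-1}(x_{t-1}))$. Since $t^2\le4A_{t-1}/\theta$,
$$\sum_tt^2\mathbb E\|\mathbf d_t-\mathbf d_{t-1}\|^2\le C\Big(\frac{P+U}{\theta\rho}+\Xi\Big).$$
The updates give
$$\begin{aligned}
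\|\mathbf h_t^\perp\|&\le\delta(\|\mathbf h_{t-1}^\perp\|+\|\mathbf d_t-\mathbf d_{t-1}\|),&\|\mathbf z_t^\perp\|&\le\delta(\|\mathbf z_{t-1}^\perp\|+\theta t\|\mathbf h_t^\perp\|),\\
t\|\mathbf w_t^\perp\|&\le\delta((t-1)\|\mathbf w_{t-1}^\perp\|+2\|\mathbf z_t^\perp\|),&t\|\mathbf y_t^\perp\|&\le(t-1)\|\mathbf w_{t-1}^\perp\|+2\|\mathbf z_{t-1}^\perp\|.
\end{aligned}$$
Nonnegative sequences with $a_0=0$ and $a_t\le a_{t-1}/2+r_t$ satisfy $\sum a_t^2\le4\sum r_t^2$. Apply this in turn to $t\|\mathbf h_t^\perp\|$, $\|\mathbf z_t^\perp\|$, and $t\|\mathbf w_t^\perp\|$, with $r_1=\delta\|\mathbf h^\perp\|$ in the first case. The result is
$$X\le C\theta^2\delta^2\Big(\mathcal E+\frac{P+U}{\theta\rho^2}+\frac{HY+X}{\rho^2b}\Big)\le C\theta(\mathcal E+P+U+X),\tag{8}$$
where we used $\delta^2/\rho^2\le1/\nu$ and $H\le4\nu b$. Add (6)–(8) and absorb $C\theta(U+X)$. □

### B. Refined Descent Inequality with Variance Reduction

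The output of a partial block depends on the sampled groups, so a small value of $\hat F$ there need not imply a small value of $F$. We therefore measure progress at the exact proximal point
$$o=\arg\min_x\ \gamma F(x)+\tfrac12\|x-\bar c\|^2.$$
This point is determined before the block type and $\zeta$ are drawn, and the algorithm never computes it. From now on, expectations are unconditional. Define
$$e=\nabla\hat F(o)-\nabla F(o),\qquad V(a)=\|\nabla\varphi(a)-\nabla\varphi(o)\|^2,\qquad Q=\|\mathbf w_H^\perp\|^2+\|\mathbf z_H^\perp\|^2,$$
$$\hat D=\hat F(x_H)-\hat F(o)-\langle\nabla\hat F(o),x_H-o\rangle,\qquad\eta=\gamma\hat D+\tfrac18\|o-\bar c\|^2+2\|x_H-o\|^2 .$$
Both $\hat D$ and $\eta$ are nonnegative. Since $\gamma\nabla F(o)=\bar c-o$, Young's inequality gives
$$\gamma(F(x_H)-F(o))\le\eta\qquad\text{in a full block}.\tag{9}$$

**Lemma 3 (Descent at the Proximal Point).** *Let $\kappa=65/64$ and $\mathrm{Err}=\mathbb E[\gamma^2\|e\|^2+H^3\mathcal E]$. If $a$ is determined before the block type is drawn, then*
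$$\begin{aligned}&\mathbb E\Big[\gamma(F(o)-F(a))+\frac\gamma4V(a)+\eta+2\|x_H-o\|^2+\frac14\|o-\bar c\|^2+Q\Big]\\&\qquad\le\kappa\,\mathbb E\Big[\langle\bar z_H,a-\bar c\rangle-\frac12\|\bar z_H\|^2\Big]+C\,\mathrm{Err}.\end{aligned}$$

*Proof:* Expanding around $o$ gives
$$\gamma\hat F(x_H)+\tfrac12\|x_H-\bar c\|^2=\gamma\hat F(o)+\tfrac12\|o-\bar c\|^2+\gamma\hat D+\tfrac12\|x_H-o\|^2+\gamma\langle e,x_H-o\rangle .$$
The last term is at least $-\frac14\|x_H-o\|^2-\gamma^2\|e\|^2$. Divide Lemma 1 by $128$ and note that $\kappa_H/128=\kappa$. The conditional mean of $Q$ is at most $X$, so Lemma 2 absorbs it together with $U$ and $\Phi$. Since $\hat F$ is unbiased at $a$ and at $o$,
$$\begin{aligned}&\mathbb E\big[\gamma(F(o)-F(a)+D(a)+\hat D)+\tfrac12\|o-\bar c\|^2+\tfrac14\|x_H-o\|^2+Q\big]\\&\qquad\le\kappa\,\mathbb E\big[\langle\bar z_H,a-\bar c\rangle-\tfrac12\|\bar z_H\|^2\big]+C\,\mathrm{Err}.\end{aligned}\tag{10}$$
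For $a=o$, the bracket on the right is at most $\frac12\|o-\bar c\|^2$. Hence
$$\mathbb E\big[\gamma D(o)+\tfrac14\|x_H-o\|^2\big]\le\tfrac1{128}\mathbb E\|o-\bar c\|^2+C\,\mathrm{Err}.\tag{11}$$
By (4), $\|\nabla\varphi(a)-\nabla\varphi(o)\|_\zeta^2\le4D(a)+4D(o)$, and the left side has expectation $\mathbb EV(a)$. Adding $16$ times (11) to (10) proves the claim. □

We attach an index $k$ to the quantities of block $k$, whose point $x_H$ equals $\bar x^k$. Let $\tilde x^k$ be the mean of $\tilde{\mathbf x}^k$, and set
$$S_k=\mathbb E\Big[\frac\gamma8V_k(o^{k-1})+\frac{\gamma\sigma}4V_k(\tilde x^{k-1})+\frac14\|o^k-\bar c^k\|^2+Q_k\Big],\qquad\mathcal S=\sum_{k=1}^J\omega_kS_k .$$
The first two terms are omitted for $k=1$.

**Lemma 4 (Accelerated Descent).** *We have*
$$\gamma\omega_J\mathbb E[F(\tilde x^J)-F^*]+\mathcal S\le C\Big(R^2+\sum_{k=1}^J\omega_k\mathrm{Err}_k\Big).$$

*Proof:* Let $\Delta_k=\gamma\mathbb E[F(o^k)-F^*]$, $\tilde\Delta_k=\gamma\mathbb E[F(\tilde x^k)-F^*]$, and $r_k=\mathbb E\|\bar u^k-x^*\|^2$. Define the potential
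$$\mathcal L_k=\omega_k\big[(1-\pi_k)\Delta_k+\tilde\Delta_k+2\mathbb E\|\bar x^k-o^k\|^2\big]+16\kappa r_k .$$
For $k\ge2$, the block type is independent of $o^k$ and $\tilde x^{k-1}$, so (9) gives
$$\tilde\Delta_k\le(1-\pi_k)\tilde\Delta_{k-1}+\pi_k\Delta_k+\mathbb E\eta_k.\tag{12}$$
Average Lemma 3 over $a=o^{k-1},\tilde x^{k-1},x^*$ with weights $1-\tau_k-\sigma\ge\frac12$, $\sigma$, and $\tau_k$. The average of $a-\bar c^k$ is
$$(1-\tau_k-\sigma)(o^{k-1}-\bar x^{k-1})+\tau_k(x^*-\bar u^{k-1}).$$
After multiplication by $\omega_k$, the right side without its error term is thus at most
$$\begin{aligned}&\kappa\,\mathbb E\Big[4\sqrt{\omega_k}\langle\bar z_H,x^*-\bar u^{k-1}\rangle-\frac{\omega_k}4\|\bar z_H\|^2+\omega_k\|\bar x^{k-1}-o^{k-1}\|^2\Big]\\&\qquad\le16\kappa(r_{k-1}-r_k)+2\omega_{k-1}\mathbb E\|\bar x^{k-1}-o^{k-1}\|^2.\end{aligned}$$
The weights satisfy
$$\omega_k(1-\pi_k+\sigma)=\omega_{k-1},\qquad\omega_k(1-\tau_k-\sigma)\le\omega_{k-2}-\sigma\omega_{k-1}=\omega_{k-1}(1-\pi_{k-1}).$$
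Together with (12), this proves $\mathcal L_k+\omega_kS_k\le\mathcal L_{k-1}+C\omega_k\mathrm{Err}_k$. For the first block, Lemma 3 with $a=x^*$ and (9) give $\mathcal L_1+\omega_1S_1\le C(R^2+\mathrm{Err}_1)$. Sum over $k$. □

### C. Auxiliary Results

It remains to bound the errors in Lemma 4 by a small multiple of $\mathcal S$. Let
$$\mathcal T=\sum_{k=1}^J\mathbb E\big[\omega_k(\|\mathbf c^{k\perp}\|^2+\|\mathbf x^{k\perp}\|^2+\|\mathbf h^{k\perp}\|^2)+\|\mathbf u^{k\perp}\|^2\big].$$

**Lemma 5 (Consensus and Sampling Errors).** *We have*
$$\gamma\omega_J\mathbb E\|\tilde{\mathbf x}^{J\perp}\|^2+\sum_{k=1}^J\omega_k\mathrm{Err}_k\le C\theta\mathcal S+CH^3\rho^{-1}\|\mathbf h^{1\perp}\|^2.$$

*Proof:* The anchor update gives $\mathbb E\|\tilde{\mathbf x}^{k\perp}\|^2\le(1-\pi_k)\mathbb E\|\tilde{\mathbf x}^{(k-1)\perp}\|^2+\mathbb E\|\mathbf x^{k\perp}\|^2$. Multiplying by $\omega_k$ and summing yields
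$$\omega_J\mathbb E\|\tilde{\mathbf x}^{J\perp}\|^2+\sigma\sum_{k\ge2}\omega_k\mathbb E\|\tilde{\mathbf x}^{(k-1)\perp}\|^2\le\mathcal T.\tag{13}$$
Consequently,
$$\sum_{k\ge2}\omega_k\mathbb E\|\nabla\varphi(o^k)-\nabla\varphi(\tilde{\mathbf x}^{k-1})\|^2\le\frac C\rho\Big(\frac{\mathcal S}\gamma+\mathcal T\Big).\tag{14}$$
With componentwise multiplication by $\zeta$,
$$\mathbf v^k-\nabla\varphi(o^k)=\zeta\big(\nabla\varphi(\mathbf c^k)-\nabla\varphi(o^k)\big)+(\zeta-1)\big(\nabla\varphi(o^k)-\nabla\varphi(\tilde{\mathbf x}^{k-1})\big).\tag{15}$$
The mean of the last term is $e^k$, and that term vanishes if $k=1$ or $\rho=1$. If $\rho<1$, then $\gamma\le\theta H^2\le\theta s\rho$. In all cases, (3) and (14) give
$$\gamma^2\sum_k\omega_k\mathbb E\|e^k\|^2\le C\theta(\mathcal S+\gamma\mathcal T).\tag{16}$$

Now split $\mathbf v^k-\mathbf v^{k-1}$ through $\nabla\varphi(o^k)$ and $\nabla\varphi(o^{k-1})$. Using (14), (15), $\mathbb E\zeta_l^2\le1/\rho$, $\gamma\ge\theta/128$, and $\omega_k\le2\omega_{k-1}$, we obtain
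$$\sum_{k\ge2}\omega_k\mathbb E\|\mathbf v^k-\mathbf v^{k-1}\|^2\le C\rho^{-2}(\mathcal S/\theta+\mathcal T).$$
For $k\ge2$, the outer updates imply
$$\begin{aligned}
\omega_k\|\mathbf c^{k\perp}\|^2&\le3\delta^{2H}\big(\omega_k\|\mathbf x^{(k-1)\perp}\|^2+\sigma\omega_k\|\tilde{\mathbf x}^{(k-1)\perp}\|^2+16\|\mathbf u^{(k-1)\perp}\|^2\big),\\
\|\mathbf h^{k\perp}\|^2&\le2\delta^{2H}\big(\|\mathbf h^{(k-1)\perp}\|^2+\|\mathbf v^k-\mathbf v^{k-1}\|^2\big),\\
\|\mathbf u^{k\perp}\|^2&\le2\delta^{2H}\big(\|\mathbf u^{(k-1)\perp}\|^2+\omega_kQ_k\big),\\
\|\mathbf x^{k\perp}\|^2&\le2\delta^{2H}\big(\|\mathbf c^{k\perp}\|^2+Q_k\big),
\end{aligned}$$
and the last bound also holds for $k=1$. Summing, and using (13) and $\delta^{2H}\le\theta^{2H}\rho^4$, gives
$$\mathcal T\le\omega_1\|\mathbf h^{1\perp}\|^2+C\theta^{2H}\rho^2(\mathcal S/\theta+\mathcal T).$$
We absorb $\mathcal T$ and use $H^3\theta^{2H-1}\le C\theta$ to get
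$$H^3\mathcal T/\rho\le C\theta\mathcal S+CH^3\rho^{-1}\|\mathbf h^{1\perp}\|^2.$$
The claim follows from (13), (16), $\gamma\le H^2$, and $\sum_k\omega_k\mathbb E\mathcal E_k\le\mathcal T/\rho$. □

**Lemma 6 (Parameters).** *If $N\le\Gamma\le nK$ and $K\ge\chi\Lambda$, then (2) holds, and*
$$bH\le2g,\qquad I\le JH\le3I,\qquad gJ\le3K,\qquad\rho NJ\le12\Gamma .$$

*Proof:* We have $K\ge m\ge g$ and $1\le I\le K$. Hence $H\le\min\{g,2I\}$, which gives the first two bounds. Each of the four numbers in the definition of $H$ is at least $gI/K$, which gives the third.

If $g^2\ge N$, then $\beta\ge N^{3/4}$, so $H=\lceil N/\beta\rceil$ and $\rho=1\le\beta H/N$.

If $g^2<N$, then $\beta\ge\sqrt{Ng}\ge g$. Each rounding at most doubles $s$, so $\min\{1,\beta H/N\}\le\rho\le4\beta H/N$. It follows that
$$\rho\ge\min\{1,\beta^{4/3}/N,\beta g/N\}\ge g/\sqrt N\ge\nu^{-1/2}.$$
If also $\rho<1$, then $s\rho=q\rho^2\ge\beta^2H^2/(Ng)\ge H^2$.

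In both cases, $\rho NJ\le4\beta HJ\le12\Gamma$. The first two relations in (2) are immediate for $H=1$. For $H\ge2$, we have $H\le2\beta^{1/3}$ and $H\le2N/\beta$. Thus $sb\ge\rho N/H\ge\beta/2\ge H^3/16$. Also $H^4\le16N$, so $H/b\le H^2/g\le4\sqrt\nu$. □

### D. Proof of Theorem 1

Insert Lemma 5 into Lemma 4 and fix $\theta$ small enough to absorb half of $\mathcal S$. By smoothness, the average of $F$ over the outputs is at most $F(\tilde x^J)+\frac12\|\tilde{\mathbf x}^{J\perp}\|^2$, and Lemma 5 also bounds the second term. Since $\gamma\omega_J\gtrsim H^2J^2\ge I^2$,
$$\mathrm{gap}\lesssim\big(R^2+H^3\rho^{-1}\|\mathbf h^{1\perp}\|^2\big)/I^2 .$$
The initial mixing gives $\|\mathbf h^{1\perp}\|^2\le4e^{-K/\chi}G^2$. Moreover, $H\le2K/\chi$ and $\rho^{-1}\le\sqrt\nu\le e^{K/(2\chi)}$. The second term in parentheses is therefore $O(e^{-K/(4\chi)}G^2)$, and the definition of $I$ yields the stated rate.

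The expected number of full blocks is at most $1+\sigma J+2\log J\le3(\rho J+\Lambda)$, because $\log J\le\rho J+\log(1/\rho)$. By Markov's inequality, the event on which we condition has probability at least $1/2$. Conditioning therefore at most doubles the gap.

An active group evaluates $O(g)$ gradients per block, including any new anchor gradient. The total is $O(\rho NJ+N\Lambda)=O(\Gamma)$. In a partial block, a node has at most $\lceil s/n\rceil$ active groups, so all evaluations fit in $O(gJ+\Gamma/n)=O(K)$ rounds. Mixing takes $O(K+JH\chi\Lambda)=O(K)$ rounds. □

*Proof of Corollary 1:* Take $\Gamma=nK$ with $K\ge\max\{m,\chi\Lambda\}$. Then $\beta\ge\max\{n,N^{3/4}\}$, so $H=\lceil N/\beta\rceil\le m$ and $\rho=1$. Hence (2) also holds with the smaller value of $\nu$. Every block costs $O(N)$ gradients, so the condition $\Gamma\ge N\Lambda$ is not needed. The preceding proof applies with $I=K\min\{(\chi\Lambda)^{-1},n^{1/4}m^{-3/4}\}$. The lower bound is Theorem 2 with $\Gamma=nK$. □

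## V. Lower Bound Analysis

This section has its own notation. We set $x^0=0$ and index the $N$ samples by labels $a$. By convexity, it suffices to bound the error of the average output.

### A. Reduction to Subspaces

We use a random rotation, in the spirit of the Krylov reduction in [20]. Let $Q_a$ be symmetric operators on a Euclidean space $\mathcal H$, with mean $Q\succ0$. Fix $x^*\in\mathcal H$ of norm $R$, and let $v=Qx^*$. A label sequence $a_1,a_2,\dots$ defines
$$\mathcal V_0=\mathrm{span}\{v\},\qquad\mathcal V_t=\mathcal V_{t-1}+Q_{a_t}\mathcal V_{t-1}.$$
Write $\mathcal V$ for the last of these spaces. Let $O$ be a linear isometry from $\mathbb R^p$ onto the matrices with $2(\Gamma+1)\dim\mathcal H$ columns in $\mathcal H$, and let $\iota$ be the first coordinate vector. Consider the samples
$$f_a(x)=\tfrac12\langle Ox,Q_aOx\rangle-\langle v\iota^\top,Ox\rangle.\tag{17}$$
They inherit smoothness and group convexity from the $Q_a$. Their average is minimized at $O^\top(x^*\iota^\top)$, and $G=0$.

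**Lemma 7.** *Suppose that a randomized sequential algorithm knows the linear term of (17), makes at most $\Gamma$ queries, and always has $\mathrm{dist}(x^*,\mathcal V)^2\ge R^2/16$. Then, for some $O$, its expected error is at least $\lambda_{\min}(Q)R^2/64$.*

*Proof:* Fix the seed of the algorithm and draw $O$ uniformly. We reveal $O$ on a growing subspace $\mathcal K$, initially spanned by $O^\top(v\iota^\top)$. At a query $(a,x)$, we first add $x$ to $\mathcal K$ and then add $O^\top Q_aOx$. The revealed data determine the answer. At the end, we add the output $\hat x$.

Given the revealed data, $O$ is a uniform isometry from $\mathcal K^\perp$ onto $(O\mathcal K)^\perp$. If the $t$-th point $x$ is outside $\mathcal K$, the new component of $Ox$ therefore has a uniform direction in $(O\mathcal K)^\perp$. Give this direction an independent chi-distributed length, and add an independent standard Gaussian element of $O\mathcal K$. This produces a standard Gaussian matrix $Z_t$, independent of the past, with $Ox\in O\mathcal K+\mathrm{span}\{Z_t\}$. For all other $t\le\Gamma+1$, draw $Z_t$ independently.

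Let $\mathcal R$ be the span of the rows of $Z_1,\dots,Z_{\Gamma+1}$. Left multiplication by $Q_a$ keeps rows in $\mathcal R$. By induction, $O\hat x=y\iota^\top+Z$, where $y\in\mathcal V$ and the rows of $Z$ lie in $\mathcal R$. Projecting the rows onto $\mathcal R^\perp$ gives
$$F(\hat x)-F^*\ge\tfrac12\lambda_{\min}(Q)\,\|y-x^*\|^2\,\|P_{\mathcal R^\perp}\iota\|^2 .$$
The law of $\mathcal R$ is rotation invariant, and its dimension is at most half the number of columns. Hence $\mathbb E\|P_{\mathcal R^\perp}\iota\|^2\ge1/2$. Averaging over the seed completes the proof. □

### B. A Chain on Words

Let $E$ be a Euclidean space with a unit vector $e$. For an integer $B\ge1$, put $d=8B$ and $\mathcal H=\bigoplus_{k=0}^{d-1}E^{\otimes k}$. For $u\in E$, let $S(u)x=x\otimes u$, with the top level mapped to zero. Then $S(u)$ is linear in $u$ and has norm $\|u\|$. The construction uses the fact, familiar from Kesten's bound for regular trees [21], that an average of such shifts can be much smaller than each of them.

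All our chain instances have, for some $\mu>0$,
$$Q=\mu\big(2\,\mathrm{Id}-S(e)-S(e)^\top\big),\qquad x^*\propto\sum_{k=0}^{d-1}(d-k)e^{\otimes k}.\tag{18}$$
Then $v=Qx^*$ lies in level $0$. The levels $k\ge4B$ carry at least $R^2/8$ of the squared norm of $x^*$. Writing $x_k$ for the level-$k$ part of $x$, we have $\langle x,S(e)x\rangle\le\sum_k\|x_k\|\|x_{k+1}\|$. Therefore
$$\lambda_{\min}(Q)\ge2\mu\big(1-\cos\tfrac\pi{d+1}\big)\ge\mu/d^2 .$$
Whenever Lemma 7 applies, it thus gives
$$\mathrm{gap}\gtrsim\mu R^2/B^2.\tag{19}$$

Assign a vector $e_a\in E$ to each label. A *word* is a tensor $e_{a_1}\otimes\dots\otimes e_{a_k}$ whose labels form a subsequence, possibly empty, of the query sequence.

**Lemma 8.** *Suppose that $\mathcal V$ lies in the span of the words. Suppose also that the query sequence splits into at most $B$ consecutive windows, and that the span $E_r$ of the vectors queried in window $r$ satisfies $\mathrm{dist}(e,E_r)^2\ge1/2$ for each $r$. Then $\mathrm{dist}(x^*,\mathcal V)^2\ge R^2/16$.*

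*Proof:* Add empty windows so that there are exactly $B$, and fix $k\ge4B$. Run a Markov chain on $\{1,\dots,B+1\}$ for $k$ steps, starting from state $1$. In state $r\le B$, the chain either advances and emits $P_{E_r^\perp}e$, or stays and emits $P_{E_r}e$. The probability of each move is the squared norm of the emitted vector. State $B+1$ is absorbing and emits $e$.

Associate with each trajectory the tensor product of its emissions. Two such tensors are orthogonal, as seen at the first step where the trajectories differ. The squared norm of each tensor and its inner product with $e^{\otimes k}$ both equal the probability of the trajectory. Let $\Psi$ be the sum over the absorbed trajectories. The mean absorption time is at most $2B$, so
$$\langle\Psi,e^{\otimes k}\rangle=\|\Psi\|^2\ge1/2 .$$

Take an absorbed trajectory, with advances at positions $t_1<\dots<t_B$, and a word of length $k$. Map $r$ to the window of the $t_r$-th letter. This map of $\{1,\dots,B\}$ into itself is nondecreasing, so it has a fixed point $r$. At position $t_r$, the letter lies in $E_r$ and the emission lies in $E_r^\perp$. Thus $\Psi$ is orthogonal to every word, and $e^{\otimes k}$ has squared distance at least $1/2$ from their span. Sum over the levels $k\ge4B$. □

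### C. Proof of Theorem 2

*Few queries.* Let $\Gamma\le N/2$. Take $f_a(x)=\frac L2x^2$ on $\mathbb R$, and add $\pm NLRx$, with a uniform sign, to one uniformly chosen sample. With probability at least $1/2$, this sample is never queried. The output is then independent of the sign, so the expected error is at least $LR^2/4$.

From now on, $\Gamma>N/2$, and hence $K>g/2$. It suffices to prove each of the three terms separately. Write $S_a=S(e_a)$, and let $\delta_a$ be the coordinate vectors of $\mathbb R^N$. The operator $S_a$ appends a letter to a word, and $S_a^\top$ maps a word to a multiple of a prefix. In the next two constructions, we list the queries round by round.

*The mixed term.* For $g=1$, this term is at most $K^{-2}+\Gamma^{-2}$ and is covered by the other two. Let $g\ge2$, and set
$$B_0=\min\{\lceil K/\lfloor g/2\rfloor\rceil,\Gamma\}\le5K/g,\qquad P=\lceil\Gamma/B_0\rceil\le2\Gamma/B_0 .$$
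Cut the queries into periods of $\lfloor g/2\rfloor$ rounds, and cut each nonempty period into windows of at most $P$ queries. This gives at most $B=2B_0$ windows. No window touches more than half of any group.

Take $E=\mathbb Re\oplus\mathbb R^N$ and $\kappa=1/(2\sqrt P)$. For $a$ in group $l$, whose indicator vector is $\mathbf 1_l$, let
$$e_a=\kappa e+\delta_a-\mathbf 1_l/g,\qquad Q_a=\tfrac L4\big(2\kappa\,\mathrm{Id}-S_a-S_a^\top\big).$$
Then $\|Q_a\|\le L$. Every group has the same average, namely (18) with $\mu=\kappa L/4$. So Assumption 1 holds, and $\mathcal V$ lies in the span of the words.

Suppose that a window touches a set $\mathcal A$ of labels, with $n_l\le g/2$ of them in group $l$. Writing $l(a)$ for the group of $a$, the vector
$$u=e-\kappa\sum_{a\in\mathcal A}\frac{\delta_a}{1-n_{l(a)}/g}$$
is orthogonal to $e_a$ for every $a\in\mathcal A$. It satisfies $\langle u,e\rangle=1$ and $\|u\|^2\le1+4\kappa^2P=2$. Hence Lemma 8 applies, and (19) gives
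$$\mathrm{gap}\gtrsim\frac{LR^2}{\sqrt P\,B_0^2}\gtrsim\frac{LR^2}{B_0^{3/2}\Gamma^{1/2}}\gtrsim\frac{LR^2g^{3/2}}{K^{3/2}\Gamma^{1/2}}.$$

*The gradient term.* Take $E=\mathbb R^N$, $e_a=\delta_a$, and $e=\mathbf 1/\sqrt N$. Windows of $\lfloor N/2\rfloor$ queries satisfy $\mathrm{dist}(e,E_r)^2\ge1/2$, and $B\le5\Gamma/N$ of them suffice. Let $\Pi_0$ be the projection onto level $0$, and let $\Pi_l=\sum_{a\in l}S_aS_a^\top$ for $l=1,\dots,q$. These projections are diagonal in the basis of coordinate tensors and sum to the identity. For $a$ in group $l$, put
$$Q_a=w\Big(\Pi_l+\frac{\mathrm{Id}+\Pi_0}q-\frac g{\sqrt N}(S_a+S_a^\top)\Big),\qquad w=\frac L5\min\Big\{1,\frac{\sqrt N}g\Big\}.$$
Then $\|Q_a\|\le L$, and the average over group $l$ is
$$w\sum_{a\in l}\Big(S_a-\frac{\mathrm{Id}}{\sqrt N}\Big)\Big(S_a-\frac{\mathrm{Id}}{\sqrt N}\Big)^\top+\frac wq\Pi_0\succeq0 .$$
The overall mean is (18) with $\mu=w/q$. Again $\mathcal V$ lies in the span of the words, so (19) gives $\mathrm{gap}\gtrsim LR^2\min\{Ng,N^{3/2}\}/\Gamma^2$.

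*The network term.* We split a chain between distant nodes, as in [22], [23]. To build the network, divide $[0,1]$ into $n$ equal cells. For a Markov step $X\to X'$ that preserves the uniform law, let
$$W_{ir}=n\,\mathbb P(X\in\text{cell }r,\ X'\in\text{cell }i),$$
and let the edges be the positive entries. This matrix is doubly stochastic. Its transpose is a compression of the Markov operator, so its second singular value is at most the norm of that operator on mean-zero functions.

For general weights, we use a chain with resets, similar to the example in [24]. Let $h=1-\lambda^2$. With probability $1-h$, set $X'=h+(1-h)X$, and otherwise draw $X'$ uniformly from $[0,h]$. For a mean-zero function $\psi$, the variance of $\mathbb E[\psi(X')\mid X]$ is at most $(1-h)\|\psi\|^2=\lambda^2\|\psi\|^2$.

For symmetric weights, let $h=\min\{1/2,1/\chi\}$ and add a uniform element of $[-h,h]$ modulo $1$. The nontrivial Fourier multipliers are $\sin(2\pi jh)/(2\pi jh)$. They vanish if $h=1/2$. Otherwise, their absolute values are at most $(1+4\pi^2h^2/3)^{-1/2}\le1-h^2=\lambda$.

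In both cases, $h\le2/\chi$, and an edge advances the node index by less than $nh+1$ (cyclically in either direction for symmetric weights). The sets $\mathcal I=\{1,\dots,\lceil n/4\rceil\}$ and $\mathcal I'=\mathcal I+\lfloor n/2\rfloor$ are at least $n/8$ indices apart. Since $n\ge\chi$, the directed distance $\Delta$ from $\mathcal I$ to $\mathcal I'$ is at least $\chi/24$.

Take $E=\mathbb R$ and $B=\lceil K/\Delta\rceil$. The quadratic form of $2\,\mathrm{Id}-S(e)-S(e)^\top$ is $\sum_{k=-1}^{d-1}(x_k-x_{k+1})^2$, with $x_{-1}=x_d=0$. Let $Q_a$ represent $L/2$ times the odd terms for samples in $\mathcal I$, and $L/2$ times the even terms for samples in $\mathcal I'$. Let $Q_a=0$ elsewhere. All samples are convex and $L$-smooth, and (18) holds with $\mu\ge L/8$.

Queries outside $\mathcal I\cup\mathcal I'$ reveal only the known linear term. Within a period of $\Delta$ rounds, the queries of $\mathcal I'$ do not depend on the answers received by $\mathcal I$ in that period. A sequential algorithm can therefore simulate each period by making the queries of $\mathcal I'$ first and those of $\mathcal I$ second. Each of these two runs adds at most one level to the support of $\mathcal V$. Thus $\mathcal V$ is supported on levels at most $2B$, and $\mathrm{dist}(x^*,\mathcal V)^2\ge R^2/8$. Now (19) gives $\mathrm{gap}\gtrsim LR^2\min\{1,\chi^2/K^2\}$. □

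## VI. Conclusions

Under the hypotheses used for GT-SAGA in [1], we obtained an accelerated rate for separate budgets of rounds and gradients, with a lower bound for all randomized algorithms. For $m\ge n$, the two agree up to constants and an exponentially decaying heterogeneity term. For $n>m$, local convexity reduces the number of gradients required, subject to the trade-off $K^3\Gamma\gtrsim m^3(LR^2/\epsilon)^2$. When $g^2\ll N$, our upper bound has a factor $\Lambda$ in the network term and in the start-up cost that our lower bound lacks. We do not know whether this factor is necessary.
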